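\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Cyber Insurance against Adaptive Attackers: Per-Incident Limits and the Worst Equilibrium of \texttt{FlipIn}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyber insurance is commonly expected to weaken security unless the insurer can screen or monitor its clients. We show that it can improve the worst equilibrium of the \texttt{FlipIn} game of Zhang and Zhu by an arbitrarily large factor once attackers can react to the defender's last move. We consider risk-neutral players with long-run average payoffs on a linear influence network, allow arbitrary strategies, and assume that the loss from each incident is verifiable. Let $\delta$ be the ratio of the defender's to the attacker's normalized move cost at a device. Without insurance, or under an indemnity on the total loss, some equilibrium gives the attackers permanent control, however small $\delta$ is. If $\delta<1$, paying each incident up to an explicit limit keeps the attacker's expected share of time at most $4\delta/(1+\delta)^2$ in every Nash equilibrium. When all players have last-move or full-history feedback, no contract does better in its worst approximate equilibrium. This holds even for contracts that depend on the entire claims history, provided that raising a claim never lowers the payment and never raises it by more than the added loss. In this setting we solve the insurer's worst-case design problem in closed form for distributed defenders and for a heterogeneous centralized defender. A defender is insurable exactly when one of her devices has $\delta<1/3$, and stronger network effects increase insurability.
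\end{abstract}

\begin{IEEEkeywords}
Cyber Insurance, Internet of Things, \texttt{FlipIt} Game, Adaptive Strategies, Dynamic Contracts, Moral Hazard, Peltzman Effect, Network Effects
\end{IEEEkeywords}

\section{Introduction}
Devices in the Internet of Things (IoT) can be taken over silently and repeatedly by advanced persistent threats (APTs). Their owners can reset them at a cost, and can buy insurance against the remaining losses. A central question about such insurance is whether it makes systems more secure or merely transfers losses while weakening the incentive to prevent them \cite{shetty,pal,khalili}.

Zhang and Zhu \cite{flipin} have posed this question with a strategic attacker. Their \texttt{FlipIn} framework places an insurer above a network of \texttt{FlipIt} games \cite{flipit}. It is formulated for players who may learn the opponent's last move or full history, and it is solved for periodic strategies without feedback and for proportional coverage. In that case insurance increases the attacker's controlling time, which is the Peltzman effect. A distributed defender is insurable only if her relative move cost $\delta$ is at least $\frac12+\frac{\sqrt2}{4}$, and she is then offered coverage of one half. The heterogeneous centralized defender is treated numerically, and dynamic contracts are left for future work.

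Feedback changes the problem. An attacker who learns the phase of a periodic defender can strike just after each reset \cite{flipit}. He can also answer any reset with a burst of attacks, so that resetting is pointless even when it is very cheap. The defender then does best to give up, and the attacker never has to carry out his threat.

In this paper, we show that an ordinary policy term removes this outcome. Let $k_d<k_a$ be the move costs of the defender and the attacker, each measured in units of controlling time, so that $\delta=k_d/k_a$. Suppose that the insurer pays for the first
\[
L=(k_a+k_d)/2
\]
time units of each incident and for nothing after that. A defender who resets every $L$ time units retains no loss, so she cannot be intimidated. An attacker breaks even only if his incidents last $k_a>L$ on average, and such incidents are costly to the defender. She will therefore tolerate few of them.

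We establish three results for verifiable claims and long-run average payoffs.
\begin{itemize}
\item Under this contract, the attacker's expected share of time is at most $4\delta/(1+\delta)^2$ in every Nash equilibrium, for each form of feedback (Theorem~\ref{thm:upper}). Against an attacker with feedback, the worst share is $1$ without insurance and under proportional coverage (Proposition~\ref{pro:base}).
\item If all players have feedback, the bound cannot be improved, in the worst approximate equilibrium, by any contract under which both the payment and the retained loss are nondecreasing in every claim. The contract may depend on the dates and sizes of all past claims on all of the defender's devices (Theorem~\ref{thm:lower}).
\item Under the same conditions, per-incident limits maximize the insurer's worst-case profit on every linear influence network. The profit is positive exactly when some device has $\delta<1/3$ (Theorem~\ref{thm:main}).
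\end{itemize}
Several conclusions for periodic play are thus reversed. The profit-maximizing contract improves worst-case security, the insurable defenders are those with cheap defenses, and network effects and centralization increase insurability. These statements concern the worst equilibrium. The uninsured game also has secure equilibria, and the role of insurance is to eliminate the insecure ones.

\subsection{Organization of the Paper}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:form} sets up the model. Section~\ref{sec:eq} gives the tools for constructing equilibria. Section~\ref{sec:sec} proves the security bounds, and Section~\ref{sec:opt} solves the insurer's problem. Sections~\ref{sec:num} and~\ref{sec:con} contain numerical values and conclusions. The main symbols are listed below.

\begin{center}\small
\begin{tabular}{c|l}
\hline
\multicolumn{2}{c}{Summary of Notations}\\ \hline
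$V$, $\Gamma_n$ & Defender's Devices, Loss Rate of Device $n$\\
$k_{d,n}$, $k_{a,n}$, $\delta_n$ & Normalized Move Costs, Their Ratio\\
$H_n$, $M_n$ & Attacker's Time, Number of Incidents\\
$N_{d,n}$, $N_{a,n}$ & Numbers of Moves\\
$I_t$, $R_t$, $T$ & Indemnity, Retained Loss, Premium\\
$J_d$, $J_{a,n}$, $P$ & Defender's Cost, Attacker's Utility, Payout\\
$\alpha_n$, $L_n$ & Attacker's Share of Time, Limit\\ \hline
\end{tabular}
\end{center}

\section{Related Works}\label{sec:rel}
The effect of cyber insurance on security has been studied mainly without a reacting adversary. Shetty et al. have shown that competitive insurers who cannot observe protection worsen security \cite{shetty}. Positive results have used contract discrimination \cite{pal}, pre-screening \cite{khalili}, bonus-malus systems \cite{xiang}, or risk perceptions \cite{liu}. Cohen et al. have recently extended pre-screening to heterogeneous populations and have considered worst-equilibrium criteria for the insurer \cite{cohen}. Zhang and Zhu have found the Peltzman effect for Markovian risks as well \cite{dynamic}. Our optimal contract uses only the size of each claim.

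For \texttt{FlipIt}, van Dijk et al. have computed the periodic equilibria and adaptive best responses to particular renewal strategies \cite{flipit}. Oakley and Oprea have applied reinforcement learning to a last-move player facing a renewal opponent \cite{qflip}. Zhang et al. have solved a variant in which the defender's moves are public \cite{zzs}. We keep both players stealthy and allow both to adapt.

The idea that a third party's payments can strengthen a player in a conflict is known. The closest instance is due to Benson et al., who have shown that the moral hazard created by a military alliance can deter aggression \cite{benson}. Lemus et al. have studied the bargaining leverage given by liability insurance \cite{lemus}, and insurance that removes a bad equilibrium goes back to Diamond and Dybvig \cite{dd}. Our contribution is the exact optimum over history-dependent contracts in a game of stealthy takeover.

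We borrow several tools. Our restriction on contracts is a version for many claims of the usual no-sabotage condition \cite{hms}. Bounding all equilibria through fixed deviations is the method of smoothness arguments \cite{rough}. Lemma~\ref{lem:folk} is a folk theorem in the tradition of \cite{as}, and it uses rare random inspections, as in repeated games with costly monitoring \cite{bk}.

\section{Problem Formulation}\label{sec:form}
We use the linear influence model of \cite{flipin}. The devices form a set $\mathcal N=\{1,\dots,N\}$ with a row-stochastic influence matrix $\mathbf W$ and a discount ratio $\eta\in[0,1)$. Let
\begin{equation}\label{eq:W}
(w^*_{mn})=\sum_{j\ge0}\eta^j(\mathbf W^{\top})^j .
\end{equation}
While device $n$ is compromised, node $m$ suffers losses at rate $\gamma_{d,m}w^*_{mn}$. This is the mean of the random loss in \cite{flipin}; Proposition~\ref{pro:noise} treats random losses.

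A defender owns a set $V$ of devices. We have $V=\{n\}$ for a distributed defender (Defender-D) and $V=\mathcal N$ for a centralized defender (Defender-C). A compromise of $n\in V$ costs her
\begin{equation}\label{eq:Gamma}
\Gamma_n=\sum_{m\in V}\gamma_{d,m}w^*_{mn}
\end{equation}
per unit of time. Losses that originate outside $V$ do not depend on her play. We leave them uninsured and omit them from her cost.

\subsection{Defender and Attackers}
Each device $n$ has its own attacker, who gains $\gamma_{a,n}$ per unit of controlling time. A move there costs the attacker $c_{a,n}$ and the defender $c_{d,n}$. All cost, gain and loss parameters are positive. Put
\[
k_{d,n}=\frac{c_{d,n}}{\Gamma_n},\qquad k_{a,n}=\frac{c_{a,n}}{\gamma_{a,n}},\qquad \delta_n=\frac{k_{d,n}}{k_{a,n}}.
\]

A \emph{play} at a device consists of the two players' sets of move times, which are locally finite subsets of $(0,\infty)$. The defender has control at time $0$. A move gives control to the mover, except that simultaneous moves cancel. An \emph{incident} is a maximal interval of attacker control. Up to time $t$, let $H_n(t)$ be the attacker's controlling time, $M_n(t)$ the number of incidents begun, and $N_{d,n}(t)$, $N_{a,n}(t)$ the numbers of moves. Then
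\begin{equation}\label{eq:count}
M_n(t)\le N_{a,n}(t),\qquad M_n(t)\le N_{d,n}(t)+1.
\end{equation}

On moving, a player learns nothing, or the time of the opponent's last move at that device, or the times of all of the opponent's moves there. In the last two cases a simultaneous move is also reported, and we say that the player \emph{has feedback}. A strategy chooses each next move, or stops, as a measurable function of the player's past observations and private randomness. It must make finitely many moves in bounded time. Defender-C may pool her observations across devices, while an attacker observes only his own device. Note that whether a player moves at time $t$ depends only on the opponents' moves strictly before $t$.

\subsection{Insurer}
The insurer sees the claims. The \emph{record} $y^t$ at time $t$ assigns to $(n,a)\in V\times(0,\infty)$ the elapsed length of the incident that began on device $n$ at time $a$, and assigns $0$ if there is none. With $\|y\|=\sum_{n,a}\Gamma_n|y(n,a)|$, the total loss up to time $t$ is $\|y^t\|$.

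\begin{definition}\label{def:contract}
A \emph{contract} is a measurable family $I=(I_t)_{t>0}$ of cumulative payments, defined on the finitely supported nonnegative functions on $V\times(0,\infty)$, such that $I_t(0)=0$ and
\begin{equation}\label{eq:adm}
0\le I_t(y')-I_t(y)\le\|y'-y\|\quad\text{whenever } y\le y'.
\end{equation}
\end{definition}

Condition \eqref{eq:adm} says that the defender gains neither by hiding a loss nor by inflating one. It allows coinsurance, deductibles and limits, whether per claim or in aggregate. It also allows terms that vary over time or link different devices. The retained loss $R_t(y)=\|y\|-I_t(y)$ satisfies \eqref{eq:adm} as well. Comparing any two records with their pointwise minimum gives
\begin{equation}\label{eq:lip}
R_t(y')\le R_t(y)+\|(y'-y)^+\|.
\end{equation}

For a profile $\pi=(\pi_n)_{n\in V}$ of plays, the defender's average cost, excluding the premium, is
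\[
K(\pi)=\limsup_{t\to\infty}\frac1t\Big(R_t(y^t)+\sum_{n\in V}c_{d,n}N_{d,n}(t)\Big).
\]
Write $A_n(t)=H_n(t)-k_{a,n}N_{a,n}(t)$. A strategy profile determines
\begin{align*}
J_d&=\E K(\pi), & J_{a,n}&=\gamma_{a,n}\,\E\liminf_{t\to\infty}\frac{A_n(t)}t,\\
P&=\E\limsup_{t\to\infty}\frac{I_t(y^t)}t, & \alpha_n&=\E\liminf_{t\to\infty}\frac{H_n(t)}t .
\end{align*}

\begin{definition}
Given a publicly known contract $I$, a strategy profile is an \emph{$\varepsilon$-equilibrium} if no unilateral deviation lowers the defender's $J_d$, or raises an attacker's $J_{a,n}$, by more than $\varepsilon$. It is a Nash equilibrium if $\varepsilon=0$. The \emph{worst-case values} $\bar J_d(I)$, $\bar P(I)$ and $\bar\alpha_n(I)$ are the limits, as $\varepsilon\downarrow0$, of the suprema of $J_d$, $P$ and $\alpha_n$ over all $\varepsilon$-equilibria.
\end{definition}

We use approximate equilibria because best responses need not be attained under a general contract. Since there are many equilibria, both parties judge a contract by its worst case. With premium rate $T$, the insurer solves
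\begin{equation}\label{eq:ins}
\max_{I,T}\ T-\bar P(I)\qquad\text{s.t.}\quad T+\bar J_d(I)\le\bar J_d(0).
\end{equation}
The defender is \emph{insurable} if the value of \eqref{eq:ins} is positive.

Our results are stated in terms of
\begin{equation}\label{eq:const}
\begin{aligned}
L_n&=\frac{k_{a,n}+k_{d,n}}2, & \rho_n&=\frac{k_{d,n}}{L_n}=\frac{2\delta_n}{1+\delta_n},\\
\alpha_n^*&=\begin{cases}\frac{4\delta_n}{(1+\delta_n)^2},&\delta_n<1,\\ 1,&\delta_n\ge1,\end{cases} & \kappa_n^*&=\min\{1,2\rho_n\}.
\end{aligned}
\end{equation}
We drop the index $n$ when the device is fixed.

\section{Finding the Equilibria}\label{sec:eq}
The threats in our equilibria all have one form. A player \emph{besieges} a device during a period if he or she moves at every point of $\mathcal G=\{\sqrt j:j\ge1\}$ in that period. Call a play \emph{saturated} if $H(t)=t-o(t)$ and $N_d(t)=O(t)$.

\begin{remark}[Sieges]\label{rem:siege}
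If a player moves at time $a$ and next at time $a'$, the opponent has control somewhere in $[a,a')$ only by moving in $[a,a')$. The gaps of $\mathcal G$ tend to zero. Hence, for every $\zeta>0$, a player under permanent siege controls the device for at most $\zeta$ time units per move, plus a constant. A besieged attacker therefore has $\liminf A(t)/t\le0$. A besieged defender either has infinite average cost or produces a saturated play.
\end{remark}

We first show that contracts on the total loss give no security guarantee. They include the absence of insurance, the proportional coverage of \cite{flipin}, and aggregate deductibles and limits.

\begin{proposition}[Surrender]\label{pro:base}
Suppose that the attackers have feedback and that $I_t(y)$ depends only on $t$ and $\|y\|$. Then there is a Nash equilibrium in which the defender never moves and $\alpha_n=1$ for all $n\in V$. Its strategies remain best responses after every finite history. In particular, $\bar J_d(0)=\sum_{n\in V}\Gamma_n$.
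\end{proposition}
\begin{proof}
Each attacker moves at the times $j^2$, $j\ge1$. Whenever his move at a time $u$ reveals a new move of the defender, he also besieges the device during $(u,2u]$. If the defender stops moving, he earns $\gamma_{a,n}$, which is his largest possible utility.

Consider a deviation of the defender. If she does not make $O(t)$ moves, her cost is infinite. Otherwise fix a device. After time $1$, she has control only in those intervals $[a,a')$ between consecutive attacks in which she moves. The intervals of this kind that are gaps of $\mathcal G$ have total length $o(t)$ up to time $t$. Any other one has length $O(\sqrt a)$ and is followed by a siege until $2a'$, so these have total length $O(\sqrt t)$. Thus $\|y^t\|=t\sum_n\Gamma_n-o(t)$. Since $R_t$ is a $1$-Lipschitz function of $\|y\|$, the deviation does not lower her cost.

A finite history affects neither argument. Finally, by never moving, the uninsured defender keeps her cost at most $\sum_n\Gamma_n$ against any attackers, and this equilibrium attains that cost.
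\end{proof}

General contracts require a larger family of equilibria. A \emph{schedule} is a sequence $0=s_0<s_1<\cdots$ that is finite or tends to infinity. It divides time into \emph{turns} $[s_i,s_{i+1})$, the last of which is unbounded if the sequence is finite. Even turns belong to the defender and odd turns to the attacker. We identify a schedule with the play in which the owner of each turn $i\ge1$ moves once, at $s_i$. The schedule is \emph{viable} if $\liminf A(t)/t\ge0$.

\begin{lemma}[Enforcement]\label{lem:folk}
Suppose that all players have feedback. Fix a contract, $\varepsilon\ge0$, and a profile $\sigma$ of viable schedules with $K(\sigma)<\infty$. Suppose that $K(\pi)\ge K(\sigma)-\varepsilon$ whenever each $\pi_n$ is either $\sigma_n$ or a saturated play. Then there is an $\varepsilon$-equilibrium in which, almost surely, the incidents are those of $\sigma$, and each player makes the moves of $\sigma$ and $o(t)$ further moves.
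\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The next lemma is the main step toward optimality. It turns any response to a siege into a schedule that the attacker accepts, that costs the defender no more under \emph{any} contract, and that is still insecure.

\begin{lemma}[Rescheduling]\label{lem:resch}
For every saturated play at a device, with record $y^t$ and move count $N_d(t)$, there is a viable schedule $\sigma$ such that
\begin{equation}\label{eq:cheap}
\sum_a\big(y^t_\sigma(a)-y^t(a)\big)^++k_dN_d^\sigma(t)\le k_dN_d(t)+o(t)
\end{equation}
and
\begin{equation}\label{eq:bad}
\begin{aligned}
H^\sigma(t)&\ge\alpha^*t-o(t),\\
H^\sigma(t)+k_dN_d^\sigma(t)&\ge\kappa^*t-o(t).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\section{Cyber Insurance: Security}\label{sec:sec}
\subsection{Per-Incident Limits}
Let $U\subseteq\{n\in V:\delta_n<1\}$. The \emph{limit contract} $I^U$ pays each claim on a device $n\in U$ up to the amount $\Gamma_nL_n$, and pays claims on the other devices in full:
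\[
I^U_t(y)=\sum_{n\in U}\sum_a\Gamma_n\min\{y(n,a),L_n\}+\sum_{n\in V\setminus U}\sum_a\Gamma_ny(n,a).
\]
It satisfies Definition~\ref{def:contract}.

\begin{theorem}\label{thm:upper}
Whether or not the players have feedback, every $\varepsilon$-equilibrium under $I^U$ satisfies
\begin{align}
\alpha_n&\le\alpha_n^*+O(\varepsilon)\qquad\text{for all }n\in U,\label{eq:ua}\\
J_d&\le\sum_{n\in U}\Gamma_n\rho_n+\varepsilon,\label{eq:uj}\\
P&\le\sum_{n\in U}\Gamma_n\rho_n+\sum_{n\in V\setminus U}\Gamma_n+O(\varepsilon).\label{eq:up}
\end{align}
The implied constants depend only on the parameters of the game.
\end{theorem}
\begin{proof}
Let $\Gamma_nD_n(t)$ be the defender's retained loss plus her move costs at device $n$ up to time $t$. For $n\in U$,
\[
D(t)=\sum_a\big(y^t(a)-L\big)^++k_dN_d(t).
\]

\emph{Step 1: a safe strategy.} At a device in $U$, let the defender move at the times $(j+2^{-j}Z_j)L$, $j\ge1$, where the $Z_j$ are independent and uniform on $[0,1]$. Up to and including her $j$th move, the attacker moves as he would if she had stopped after move $j-1$. Those times form a countable set that is independent of $Z_j$. So almost surely none of her moves is canceled. The interval before her $j$th move has length at most $(1+2^{-j})L$ and contains at most one incident. Hence, against any attacker,
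\begin{equation}\label{eq:safe}
D(t)\le\rho t+L.
\end{equation}
Playing in this way on $U$ and never moving elsewhere proves \eqref{eq:uj}. An attacker earns $0$ by never moving, so
\begin{equation}\label{eq:air}
\E\liminf A_n(t)/t\ge-\varepsilon/\gamma_{a,n}.
\end{equation}

\emph{Step 2: two inequalities for every play.} At a device in $U$, \eqref{eq:count} gives
\[
D\ge H-LM+k_d(M-1),\qquad A\le H-k_aM.
\]
Subtracting, and using $k_a+k_d=2L$, we obtain
\begin{equation}\label{eq:p1}
LM\le D-A+k_d.
\end{equation}
The bound on $D$ also reads $H\le D+(1-\rho)LM+k_d$. Since $\rho<1$, \eqref{eq:p1} yields
\begin{equation}\label{eq:p2}
H\le(2-\rho)D-(1-\rho)A+2k_d.
\end{equation}

\emph{Step 3: the payout.} Up to time $t$, the insurer pays at most $\Gamma_nL_nM_n(t)$ on a device in $U$ and at most $\Gamma_nt$ on any other device. By \eqref{eq:p1},
\[
P\le J_d-\sum_{n\in U}\Gamma_n\E\liminf\frac{A_n(t)}t+\sum_{n\in V\setminus U}\Gamma_n.
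\]
Together with \eqref{eq:uj} and \eqref{eq:air}, this proves \eqref{eq:up}.

\emph{Step 4: each device.} Fix $n\in U$ and let
\[
Q=\E\limsup\frac1t\sum_{m\ne n}\Gamma_mD_m(t)\le J_d<\infty.
\]
The defender can switch to the safe strategy at $n$ alone, while running her original strategy against a private simulation of attacker $n$. The joint law of the plays at the other devices is unchanged, so by \eqref{eq:safe} this deviation costs at most $Q+\Gamma_n\rho_n$. On the other hand, $J_d\ge Q+\Gamma_n\E\liminf D_n(t)/t$. Therefore $\E\liminf D_n(t)/t\le\rho_n+\varepsilon/\Gamma_n$. Now \eqref{eq:p2} and \eqref{eq:air} give $\alpha_n\le\rho_n(2-\rho_n)+O(\varepsilon)$, and $\rho_n(2-\rho_n)=\alpha_n^*$.
\end{proof}

\begin{remark}[Robustness]
For Defender-D, the proof compares each player with one fixed deviation, and \eqref{eq:safe} and \eqref{eq:p2} hold at every time. So \eqref{eq:ua} also holds with $\limsup$ in the definition of $\alpha_n$. For the same reason, every Nash equilibrium of the game with a finite horizon $t$ has $\E H(t)\le\alpha^*t+O(1)$. These bounds remain true if the attacker's actual $k_a$ exceeds the value used to set the limit.
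\end{remark}

\subsection{Arbitrary Contracts}
\begin{theorem}\label{thm:lower}
Suppose that all players have feedback. For every contract satisfying Definition~\ref{def:contract} and every $\varepsilon>0$, there is an $\varepsilon$-equilibrium with
\[
\alpha_n\ge\alpha_n^*\ \text{ for all }n\in V,\qquad J_d+P\ge\sum_{n\in V}\Gamma_n\kappa_n^*.
\]
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the set of profiles of viable schedules that satisfy \eqref{eq:bad} at every device. It contains the profile in which each attacker takes control at time $1$ forever, and this profile has finite cost. Choose $\sigma\in\mathcal B$ with $K(\sigma)\le\inf_{\mathcal B}K+\varepsilon$.

Let $\pi$ be a profile in which each $\pi_n$ is either $\sigma_n$ or saturated. Replace each saturated play by the schedule from Lemma~\ref{lem:resch}. This gives a profile $\sigma'\in\mathcal B$. Multiply \eqref{eq:cheap} by $\Gamma_n$, sum over the replaced devices, and apply \eqref{eq:lip}. We get $K(\sigma')\le K(\pi)$, and hence $K(\pi)\ge K(\sigma)-\varepsilon$.

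By Lemma~\ref{lem:folk}, some $\varepsilon$-equilibrium produces the incidents and the moves of $\sigma$. Since $R_t+I_t$ is the total loss, both claims follow from \eqref{eq:bad}.
\end{proof}

Thus, when all players have feedback, the limit contract with $U=\{n\in V:\delta_n<1\}$ minimizes $\bar\alpha_n$ at all devices simultaneously, and the minimum is $\alpha_n^*$.

\section{Cyber Insurance: Optimal Contracts}\label{sec:opt}
We can now solve the insurer's problem for both types of defender.

\begin{theorem}\label{thm:main}
Suppose that all players have feedback. The value of \eqref{eq:ins} over all contracts satisfying Definition~\ref{def:contract} is
\begin{equation}\label{eq:profit}
\sum_{n\in V}\Gamma_n\frac{(1-3\delta_n)^+}{1+\delta_n}.
\end{equation}
It is attained by the limit contract $I^U$ with $U=\{n\in V:\delta_n<1/3\}$ and the premium
\[
T^*=\sum_{n\in V}\Gamma_n-\sum_{n\in U}\Gamma_n\rho_n.
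\]
The defender is insurable if and only if $U\neq\emptyset$. At each $n\in U$, this contract lowers $\bar\alpha_n$ from $1$ to $4\delta_n/(1+\delta_n)^2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pro:base} and Theorem~\ref{thm:lower}, every feasible pair $(I,T)$ has
\[
T-\bar P(I)\le\sum_n\Gamma_n-\bar J_d(I)-\bar P(I)\le\sum_n\Gamma_n(1-\kappa_n^*).
\]
The last sum equals $\sum_{n\in U}\Gamma_n(1-2\rho_n)$, which is \eqref{eq:profit}. The pair $(I^U,T^*)$ is feasible by \eqref{eq:uj}, and it earns at least this amount by \eqref{eq:up}. The statement about $\bar\alpha_n$ follows from Proposition~\ref{pro:base} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

The devices outside $U$ contribute nothing to the profit, since their worst-case losses are passed through in the premium.

\begin{remark}[Participation]
The defender can accept this contract without predicting an equilibrium. Her safe strategy keeps her cost, including the premium $T^*$, at most $\sum_n\Gamma_n$ against any attackers. By the proof of Proposition~\ref{pro:base}, no uninsured strategy guarantees a lower cost.
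\end{remark}

\subsection{Defender-D}
For one device, we can describe exactly which levels of security the insurance eliminates.

\begin{corollary}\label{cor:D}
Let $V=\{n\}$ and $\delta<1$, and suppose that both players have feedback. The set of values of $\alpha_n$ over exact Nash equilibria is $[0,1]$ without insurance and $[0,\alpha^*]$ under $I^{\{n\}}$.
\end{corollary}
\begin{proof}
We apply Lemma~\ref{lem:folk} with $\varepsilon=0$. The schedule with a single turn gives the value $0$ in both cases, and Proposition~\ref{pro:base} gives the value $1$ without insurance. For $0<\alpha<1$, take a schedule with period $\tau$ and attacker's turns of length $\alpha\tau$.

Without insurance, saturated plays cost at least $\Gamma$. For large $\tau$ the schedule is viable and costs $\Gamma(\alpha+k_d/\tau)\le\Gamma$.

Under the limit contract, saturated plays cost at least $\Gamma\rho$, because $(y-L)^++k_d\ge\rho y$ for all $y\ge0$. For $\tau=k_a/\alpha$ the schedule is viable and costs $\Gamma L\alpha/k_a$. This is at most $\Gamma\rho$ when $\alpha\le\alpha^*$. Larger values are excluded by Theorem~\ref{thm:upper}.
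\end{proof}

In \cite{flipin}, losses are exponentially distributed. Suppose accordingly that an incident of length $y$ causes the loss $\Gamma yZ$, where $Z$ is a standard exponential variable independent of the play. Suppose that the insurer sees only this loss and pays it up to $\Gamma k_a$. We charge the risk-neutral defender the expected retained loss $\Gamma\ell(y)$ for the incident, where
\[
\ell(y)=\E(yZ-k_a)^+=ye^{-k_a/y}.
\]
The guarantee then weakens by only a logarithmic factor. We do not claim that this limit is optimal.

\begin{proposition}[Random Losses]\label{pro:noise}
In this setting, if $\delta<1$, every Nash equilibrium for Defender-D has $\alpha_n\le e\delta\ln(e/\delta)$, with or without feedback.
\end{proposition}
\begin{proof}
The function $\ell$ is convex, increasing and $1$-Lipschitz. Its tangent at $k_a$ gives $e\ell(y)\ge2y-k_a$. Summing over incidents and using \eqref{eq:count}, we get $H\le e\sum_a\ell(y^t(a))-A$. With \eqref{eq:air}, this gives $\alpha_n\le eJ_d/\Gamma$. The safe strategy with $L$ replaced by $x=k_a/\ln(1/\delta)$ shows that $J_d/\Gamma\le(\ell(x)+k_d)/x=\delta\ln(e/\delta)$.
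\end{proof}

\subsection{Defender-C}
Theorem~\ref{thm:main} requires no homogeneity, so it allows a comparison of the two scenarios on any network. Let $\theta_n=\gamma_{a,n}c_{d,n}/c_{a,n}$, which does not depend on the network.

\begin{corollary}[Network Effects]\label{cor:C}
Suppose that all players have feedback.
\begin{itemize}
\item[(i)] In both scenarios, the optimal profit is nondecreasing in $\eta$.
\item[(ii)] The optimal profit from Defender-C is at least the sum of the optimal profits from the $N$ distributed defenders.
\item[(iii)] Under the contract of Theorem~\ref{thm:main}, Defender-C has $\bar J_d+\bar P<4\sum_n\theta_n$ for every $\mathbf W$ and $\eta$. Without insurance, $\bar J_d\ge N\min_m\gamma_{d,m}/(1-\eta)$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\delta_n=\theta_n/\Gamma_n$, each term of \eqref{eq:profit} is nondecreasing in $\Gamma_n$. By \eqref{eq:W} and \eqref{eq:Gamma}, $\Gamma_n$ is nondecreasing in $\eta$ and in $V$. This proves (i) and (ii). By Theorem~\ref{thm:upper}, $\bar J_d+\bar P\le\sum_n\Gamma_n\kappa_n^*$, and $\Gamma_n\kappa_n^*\le4\theta_n/(1+\delta_n)$. The last claim follows from Proposition~\ref{pro:base} and $\sum_mw^*_{mn}=1/(1-\eta)$.
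\end{proof}

By (iii), insurance keeps the worst-case sum of losses and defense costs bounded as $\eta\to1$, while the uninsured sum diverges.

\section{Numerical Analysis}\label{sec:num}
The table evaluates the limit contract for Defender-D when both players have feedback. The premium and the profit are given as fractions of $\Gamma$. In every row, the attacker's worst-case share would be $1$ without insurance or under half coverage.

\begin{center}\small
\begin{tabular}{c|cccc}
\hline
$\delta$ & $L/k_a$ & Worst share $\alpha^*$ & Premium & Profit\\ \hline
$0.01$ & $0.505$ & $0.039$ & $0.980$ & $0.960$\\
$0.05$ & $0.525$ & $0.181$ & $0.905$ & $0.810$\\
$0.10$ & $0.550$ & $0.331$ & $0.818$ & $0.636$\\
$0.20$ & $0.600$ & $0.556$ & $0.667$ & $0.333$\\
$1/3$ & $0.667$ & $0.750$ & $0.500$ & $0$\\ \hline
\end{tabular}
\end{center}

The premiums are high because the insurer in \eqref{eq:ins} is a monopolist. Any premium between $\Gamma\rho$ and $\Gamma(1-\rho)$ is acceptable to both parties and gives the same security. For $1/3<\delta<1$, the limit contract still improves worst-case security, but the insurer cannot break even on it in the worst case.

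\section{Conclusion}\label{sec:con}
We have solved the worst-case design problem of \texttt{FlipIn} on linear influence networks for players with feedback, over all history-dependent contracts that satisfy the no-sabotage condition. A fixed limit per incident is optimal. It protects the defender from threats while keeping her exposed to the long incidents that an attacker needs. Two questions remain open. The equilibria of Theorem~\ref{thm:lower} use permanent punishments, and we have not shown that the same lower bound holds for sequentially rational play. They also require feedback for the defender. If only the attackers have feedback, Proposition~\ref{pro:base} and Theorem~\ref{thm:upper} still hold, but a better contract may exist.

\section*{Appendix A\\Proof of Lemma~\ref{lem:folk}}
With last-move feedback, a player can conceal an early move by making a later one. We therefore add random audits to the schedule at each device.

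\emph{Strategies.} For each bounded turn $i$, fix $u_i\in(s_i,s_{i+1})$ with $s_{i+1}-u_i\le2^{-i}$, and put
\[
p_i=(s_{i+1}-s_i)/s_{i+1}.
\]
The owner of the turn makes the scheduled move. He or she also \emph{audits}, that is, moves at $u_i$, if a fresh private coin $\xi_i$ with mean $p_i$ equals $1$. In an unbounded turn, the owner audits at all times $s_i+j^2$, $j\ge1$. The owner of turn $i$ raises an \emph{alarm} in either of two cases:
\begin{itemize}
\item[(a)] an audit shows that the opponent has moved at or after $s_i$;
\item[(b)] $i\ge2$, and the move at $s_i$ does not show a last move of the opponent in $[s_{i-1},s_i)$.
\end{itemize}
A player who raises an alarm besieges that device forever.

If everyone conforms, there is no alarm and the incidents are those of $\sigma$. If there are infinitely many turns, then
\[
\E\sum_i\frac{\xi_i}{s_{i+1}}=\sum_i\frac{s_{i+1}-s_i}{s_{i+1}^2}\le\frac2{s_1},
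\]
and dominated convergence gives $t^{-1}\sum_{s_{i+1}\le t}\xi_i\to0$ almost surely. An unbounded turn has $O(\sqrt t)$ audits. In both cases there are $o(t)$ audits, so the payoffs are those of $\sigma$.

\emph{Undetected deviations.} Let one player deviate, and fix a device. A bounded turn $i$ of the conforming player is \emph{invaded} if the deviator moves in $[s_i,u_i]$. Let $E_i$ be the event that turn $i$ is invaded and that the conforming player has raised no alarm at this device before $u_i$. The coin $\xi_i$ affects nothing before $u_i$, so it is independent of $E_i$. On $E_i\cap\{\xi_i=1\}$ the first alarm occurs at $u_i$, so these events are disjoint. Hence
\[
\E\sum_ip_i\mathbf 1_{E_i}\le1.
\]

Now suppose that no alarm is ever raised at this device. Then, almost surely, $\sum p_i<\infty$ over the invaded turns. For each $i$, the ratio $|[s_i,s_{i+1})\cap[0,t]|/t$ is at most $p_i$ and tends to $0$. By dominated convergence, the invaded turns cover $o(t)$ of $[0,t]$. The intervals $(u_i,s_{i+1})$ have finite total length. By (a), the deviator never moves in an unbounded turn of the conforming player. By (b), the deviator moves in each of his or her own bounded turns of index at least $1$. So at every time the deviator has made at least the scheduled number of moves minus one.

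\emph{A deviating attacker.} If there is no alarm, the defender has control during all of her turns except for $o(t)$ time. Thus $A(t)\le A^\sigma(t)+o(t)$. If there is an alarm, Remark~\ref{rem:siege} gives $\liminf A(t)/t\le0$. Since $\sigma_n$ is viable, he gains in neither case.

\emph{A deviating defender.} Fix a realization. We may assume that she makes $O(t)$ moves, since her cost is infinite otherwise. At a device with an alarm, the play is saturated by Remark~\ref{rem:siege}.

At a device $n$ with no alarm, she has control just before each turn of the attacker. So each of his turns that is not invaded starts an incident at $s_i$. This incident lasts at least until $u_i$, or forever if the turn is unbounded. Consequently,
\[
\sum_a\big(y_\sigma^t(n,a)-y^t(n,a)\big)^+=o(t),\qquad N^\sigma_{d,n}(t)\le N_{d,n}(t)+1.
\]
Replace the play by $\sigma_n$ at every device with no alarm, and call the resulting profile $\pi$. By \eqref{eq:lip}, her realized cost is at least $K(\pi)$. By hypothesis, $K(\pi)\ge K(\sigma)-\varepsilon$. Taking expectations completes the proof.\hfill$\square$

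\section*{Appendix B\\Proof of Lemma~\ref{lem:resch}}
If the play has finitely many incidents, the last one is unbounded. The schedule whose attacker's turns are these incidents then has all the required properties. So assume that there are infinitely many incidents. The idea is to delete some short incidents and to spend the saved move costs on lengthening others.

\emph{Construction.} Divide the incidents, in order, into blocks, with $b$ incidents in block $b$. Call an incident \emph{free} if it is shorter than $k_a$ and is not the first in its block. Every incident that is not free is labeled \emph{keep}. Suppose that block $b$ has $m_b>0$ free incidents, with mean length $x_b\in(0,k_a)$. Put
\[
q_b=\min\Big\{\frac{k_d}{2L-x_b},\frac{x_b}{k_a}\Big\},\qquad r_b=q_b\,\frac{k_a-x_b}{x_b}.
\]
Then
\begin{equation}\label{eq:qr}
q_b+r_b=\frac{q_bk_a}{x_b}=\min\Big\{\frac{k_ak_d}{x_b(2L-x_b)},1\Big\}\in[\alpha^*,1].
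\end{equation}
For $\delta<1$, the lower bound follows from $x_b(2L-x_b)\le L^2$. For $\delta\ge1$, we have $x_b<k_a\le L$, and so $x_b(2L-x_b)\le k_ak_d$.

Independently for each block, give all of its free incidents one common label. The label is \emph{keep} with probability $q_b$, \emph{merge} with probability $r_b$, and \emph{delete} otherwise. In $\sigma$, each kept incident starts a turn of the attacker. The turn extends through the run of merged incidents that immediately follows, if there is one, including the gaps between them. A block that contains a merged incident begins with a kept incident and has no deletions. So every merged incident belongs to such a run. The remaining time forms the defender's turns, which have positive length.

\emph{One block.} Among the free incidents of block $b$, let $\nu_b$ be the number kept, $e_b$ the total length merged, and $h_b$ the total length kept or merged. Let $X_b=m_bx_b$ be the total length of the free incidents. All these quantities are zero if $m_b=0$. Otherwise,
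\[
\E\nu_b=q_bm_b,\quad \E e_b=q_bm_b(k_a-x_b),\quad \E h_b=q_bm_bk_a.
\]
From the definition of $q_b$, from \eqref{eq:qr}, and from $(1+\delta)\alpha^*\ge\kappa^*$, we obtain
\begin{equation}\label{eq:block}
\begin{aligned}
\E[h_b-k_a\nu_b]&=0, & \E[e_b+k_d\nu_b]&\le k_dm_b,\\
\E h_b&\ge\alpha^*X_b, & \E[h_b+k_d\nu_b]&\ge\kappa^*X_b.
\end{aligned}
\end{equation}
The variables $\nu_b$, $e_b$ and $h_b$ are $O(b)$, so their variances divided by $b^4$ are summable. By Kolmogorov's strong law, their sums over $b\le B$ almost surely differ from their means by $o(B^2)$. Fix a labeling with this property.

\emph{Summation.} At time $t$, let $B$ be the number of blocks whose incidents have all ended. Saturation gives $B^2/2\le M(t)\le N_d(t)+1=O(t)$. The incidents begun by time $t$ fall into three groups.
\begin{itemize}
\item The first consists of the free incidents of the first $B$ blocks. Let $m,X,\nu,e,h$ be the sums of $m_b,X_b,\nu_b,e_b,h_b$ over these blocks. These sums satisfy the four relations of \eqref{eq:block}, without expectations, up to errors $o(B^2)=o(t)$.
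\item The second consists of the incidents whose full length is at least $k_a$. They are all kept. Let $\nu'$ be their number and $X'$ their total elapsed length. Then $X'\ge k_a(\nu'-1)$.
\item The rest are at most $2B+1$ incidents, each shorter than $k_a$. Their number and total length are $O(\sqrt t)$.
\end{itemize}
By saturation, the gaps between incidents have total length $o(t)$. Therefore, up to errors $o(t)$,
\begin{gather*}
X+X'=t,\qquad H^\sigma=h+X',\qquad N_d^\sigma=N_a^\sigma=\nu+\nu',\\
\sum_a\big(y^t_\sigma(a)-y^t(a)\big)^+=e,\qquad N_d\ge m+\nu'.
\end{gather*}
Combining these relations with \eqref{eq:block} gives, again up to errors $o(t)$,
\begin{align*}
A^\sigma&=(h-k_a\nu)+(X'-k_a\nu')\ge0,\\
e+k_dN_d^\sigma&\le k_d(m+\nu')\le k_dN_d,\\
H^\sigma&\ge\alpha^*X+X'\ge\alpha^*t,\\
H^\sigma+k_dN_d^\sigma&\ge\kappa^*X+X'\ge\kappa^*t.
\end{align*}
The first line shows that $\sigma$ is viable. The second is \eqref{eq:cheap}, and the last two are \eqref{eq:bad}.\hfill$\square$

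\end{document}
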